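# ON THE BEST KANTOROVICH CONSTANT OF THE NONLINEAR ABS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method converges whenever the Kantorovich number of the initial point is at most $1/2$, in any norm and any dimension. This paper determines how much of that theorem survives for the unscaled nonlinear ABS algorithm, when its parameter vectors may be arbitrary deterministic functions of the values and gradients already computed. In the maximum norm, the best constant valid in all dimensions is exactly $1/6$. An explicit choice of the parameters attains it, and above it every choice breaks down on some quadratic system. In the $\ell_q$ norms with finite $q$, no choice has a positive constant independent of the dimension $n$. The best constant has order $\min\{1,q/\ln n\}$ for $2\le q<\infty$ and $n^{1/2-1/q}$ for $1<q<2$.

## §1. Introduction

The ABS class of linear solvers is due to Abaffy, Broyden and Spedicato [1]. Abaffy, Galántai and Spedicato [2] carried it over to the nonlinear system

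$$F(x)=(f_1(x),\dots,f_n(x))^T=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

and proved local quadratic convergence. One *sweep* of their algorithm leads from $x_k$ to $x_{k+1}$ as follows.

**Algorithm (NABS)**

Step 1: Put $y_1=x_k$ and $H_1=I$. Carry out Steps 2 and 3 for $j=1,\dots,n$.

Step 2: Evaluate $f_j(y_j)$ and $a_j=\nabla f_j(y_j)$. Select $z_j$ with $z_j^TH_ja_j\ne0$, and put

$$p_j=H_j^Tz_j,\qquad y_{j+1}=y_j-f_j(y_j)\,p_j/p_j^Ta_j. \tag{1.2}$$

Step 3: Select $w_j$ with $w_j^TH_ja_j=1$, and put

$$H_{j+1}=H_j-H_ja_jw_j^TH_j. \tag{1.3}$$

Step 4: Put $x_{k+1}=y_{n+1}$.

The class contains the analytic forms of the methods of Brown [6] and Brent [5]; see the survey [10]. Huang [11] wrote a sweep as an inexact Newton step and deduced a Kantorovich type theorem. That theorem covers all parameters for which the matrices with columns $p_j/p_j^Ta_j$ have a common bound $\Gamma$. Its threshold for $\|F(x_0)\|$ contains the factor $(1+\Gamma K_1)^{1-n}$, where $K_1$ bounds $\|F'\|$. Monotone convergence theorems are also available, but they need sign and convexity hypotheses [13].

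Newton's method needs only $h\le1/2$. Here $h$ is the product of $\|F'(x_0)^{-1}\|$, the Lipschitz constant of $F'$, and the length of the first Newton step. One may therefore ask how close Huang's theorem can be brought to this condition by making the best use of the free vectors $z_j,w_j$.

We answer this for deterministic parameters that depend, in any manner, on the data the algorithm has computed. The best bound on $h$ is as follows (Theorem 5.1).

| Norm | Best constant in the ABS class |
|---|---|
| $\ell_\infty$ | between $1/6$ and $1/6+O(n^{-1/2})$ |
| $\ell_q$, $2\le q<\infty$ | of order $\min\{1,q/\ln n\}$ |
| $\ell_q$, $1<q<2$ fixed | of order $n^{1/2-1/q}$ |
| $\ell_1$ | $n^{-1/2+o(1)}$ |
| Euclidean and Frobenius, as in [11] | of order $1/\ln n$ |

The classical choices cannot attain the first line. If the parameters depend on the gradients alone, the constant in the maximum norm is $O(n^{-1/2})$. We know of no earlier Kantorovich theorem for a member of this class with an absolute constant, and of no earlier bound on the constant that covers all parameter choices.

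Several of our tools come from elsewhere. After its first sweep, our method for the maximum norm uses the incremental Gauss–Newton update of Zhou, Liu, Liu and Luo [18], whose local theorem has a Euclidean radius proportional to $1/n$ for Lipschitz Jacobians. Fixing a problem only after seeing the evaluation points is the technique of Nemirovsky and Yudin [14]. The nested coordinate and Hadamard subspaces in §4 come from convex body chasing [9], [7, Lemma 5.4]. The logarithm arises as it does for triangular truncation of matrices [12], from a Rademacher–Menshov decomposition on one side and the Hilbert matrix on the other.

## §2. Preliminaries

Let $n\ge2$ and $1\le q\le\infty$, and let $q'$ be the conjugate exponent. Unless stated otherwise, $\|\cdot\|$ is the $\ell_q$ norm or the induced matrix norm. The letter $C$ denotes absolute constants, and $C_q$ constants depending only on $q$. We use two assumptions.

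(A1): $F$ is differentiable on an open convex set $D_0$, and $\|F'(x)-F'(y)\|\le K_0\|x-y\|$ there.

(A2): $\|F'(x_0)^{-1}\|\le b_0$, $\ \|F'(x_0)^{-1}F(x_0)\|\le d_0$, and $\bar B(x_0,8d_0)\subset D_0$.

The *Kantorovich number* is $h=b_0K_0d_0$. If $h\le1/2$, the Newton iterates converge to a solution $x^*\in\bar B(x_0,2d_0)$ of (1.1), by Kantorovich's theorem [15, §12.6]. Assumption (A1) also gives

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac12K_0\|y-x\|^2. \tag{2.1}$$

A *rule* is a map which selects admissible $z_j,w_j$, whenever they exist, from $x_0$ and all values and gradients evaluated so far. These include $f_j(y_j)$, $a_j$ and the data of earlier sweeps. A rule need not be continuous or cheap, but it has no other access to $F$. Without some such restriction the parameters could simply encode $x^*$.

Let $h_n(q)$ be the supremum of the numbers $\bar h\le1/2$ for which some rule has the following property: for every problem with $D_0=\mathbb R^n$ and $h\le\bar h$, the algorithm is well defined and $x_k\to x^*$. Define $h_n^F$ in the same way, with the Euclidean vector norm and the Frobenius matrix norm.

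Within a sweep write

$$l_j(x)=f_j(y_j)+a_j^T(x-y_j),\qquad S_j=\{x: l_1(x)=\dots=l_j(x)=0\},\qquad S_0=\mathbb R^n.$$

A superscript $(k)$ indicates the sweep when necessary. The following facts are standard [1, 2].

**Property 2.1.** $H_j^T$ is a projection onto $V_j=\{p: a_i^Tp=0,\ i<j\}$.

**Property 2.2.** Admissible $z_j,w_j$ exist exactly when $a_j\notin\operatorname{span}(a_1,\dots,a_{j-1})$, and then $y_{j+1}\in S_j$.

**Property 2.3.** If $f_j(y_j)\ne0$, every point $y\in S_j$ can be obtained as $y_{j+1}$, by taking $z_j=y-y_j$. If $f_j(y_j)=0$, then $y_{j+1}=y_j$.

Indeed, $H_{j+1}^T=(I-va_j^T)H_j^T$ with $v=H_j^Tw_j\in V_j$ and $a_j^Tv=1$. This gives Property 2.1 by induction, and the other two follow from (1.2).

We say that the algorithm *breaks down* if some $S_j$ in the first sweep is empty. No admissible parameter then exists.

We quote two inequalities. For $1<q<\infty$, put $r=\max\{q,2\}$ and $c_q=\min\{q-1,1\}$. Then

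$$\Big\|\frac{x+y}2\Big\|^r+c_q\Big\|\frac{x-y}2\Big\|^r\le\frac{\|x\|^r+\|y\|^r}2 \tag{2.2}$$

by [8] for $q\ge2$ and by [3] for $q\le2$. Next, let $Q$ be the $m\times m$ matrix with zero diagonal and $Q_{ji}=1/(j-i)$ for $i\ne j$. By [4, Theorem 1.1],

$$\|Q\|\le\pi\cot(\pi/2q)\le2q,\qquad 2\le q<\infty. \tag{2.3}$$

## §3. Two Choices of the Parameter Vectors

By Property 2.3, a rule can be described through the points $y_{j+1}$, with any admissible $w_j$.

(R1): Take for $y_{j+1}$ a point of $S_j$ nearest to $x_k$ in the $\ell_q$ norm. If $f_j(y_j)=0$, take $y_j$, which is then such a point.

(R2): For $k=0$ use (R1) with $q=\infty$. For $k\ge1$ take for $y_{j+1}^{(k)}$ the solution of

$$l_1^{(k)}=\dots=l_j^{(k)}=0,\qquad l_{j+1}^{(k-1)}=\dots=l_n^{(k-1)}=0. \tag{3.1}$$

If $f_j(y_j^{(k)})=0$, then $y_j^{(k)}$ itself solves (3.1), so (R2) is consistent with Property 2.3. If (3.1) is singular, any admissible choice may be made; this will not occur below. The first sweep of (R2) solves a linear program at each step. Later sweeps need only rank-one updates.

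**Lemma 3.1.** *Let $q=\infty$, let* (A1) *and* (A2) *hold with $h\le1/6$, and put $B=\bar B(x_0,2d_0)$. For any $\xi_1,\dots,\xi_n\in B$, the matrix $A$ with rows $\nabla f_j(\xi_j)^T$ satisfies $\|A^{-1}\|\le\frac32b_0$. The solution $y$ of*

$$f_j(\xi_j)+\nabla f_j(\xi_j)^T(y-\xi_j)=0,\qquad j=1,\dots,n,$$

*lies in $B$, and*

$$\|y-x^*\|\le\tfrac34b_0K_0\max_j\|\xi_j-x^*\|^2. \tag{3.2}$$

**Proof.** In the maximum norm the usual estimates for a Newton step can be applied to each row separately. Thus $\|A-F'(x_0)\|\le2K_0d_0$, and so $\|F'(x_0)^{-1}A-I\|\le2h\le1/3$. This gives the bound on $A^{-1}$.

By (2.1), $A(y-x_0)=-F(x_0)+\tau$ with $\|\tau\|\le2K_0d_0^2$. Hence

$$\|y-x_0\|\le\frac{1+2h}{1-2h}\,d_0\le2d_0 .$$

Again by (2.1), the $j$-th component of $A(x^*-y)$ has modulus at most $\frac12K_0\|\xi_j-x^*\|^2$. This proves (3.2).

**Theorem 3.1.** *Let $q=\infty$, and let* (A1) *and* (A2) *hold with $h\le1/6$. Then the algorithm with rule* (R2) *is well defined, all its points lie in $\bar B(x_0,2d_0)$, and*

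$$\|x_k-x^*\|\le4d_0(3h)^{2^k-1}. \tag{3.3}$$

*Moreover,*

$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k)+\eta_k,\qquad\|\eta_k\|\le21\,b_0^3K_0\|F(x_k)\|^2, \tag{3.4}$$

*and the convergence is Q-quadratic.*

**Proof.** Suppose that $y_1,\dots,y_j\in B$ in the first sweep. Apply Lemma 3.1 to the points $y_1,\dots,y_j,x_0,\dots,x_0$. It shows that $a_1,\dots,a_j$ are independent and that $S_j$ meets $B$. So the nearest point $y_{j+1}$ lies in $B$. In later sweeps the lemma applies directly to (3.1). Thus all points are defined and lie in $B$.

Let $\varepsilon_k$ be the right side of (3.3). Then $\varepsilon_k=\frac34b_0K_0\varepsilon_{k-1}^2\le\varepsilon_{k-1}$. All points of the first sweep are within $\varepsilon_0$ of $x^*$. For $k\ge1$, each $y_j^{(k)}$ solves linearizations taken at earlier points of sweeps $k-1$ and $k$. Induction and (3.2) therefore give $\|y_j^{(k)}-x^*\|\le\varepsilon_k$.

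For (3.4), put $\delta=\max_{j\le n+1}\|y_j^{(k)}-x_k\|$. We claim that $\delta\le3b_0\|F(x_k)\|$. For $k=0$ this follows from $\delta\le2d_0$, since $d_0$ may be taken equal to the length of the Newton step. For $k\ge1$, the old linearizations in (3.1) vanish at $x_k$, and the new ones have modulus at most $\|F(x_k)\|+\frac12K_0\delta^2$ there. Hence

$$\delta\le\tfrac32b_0\|F(x_k)\|+\tfrac34b_0K_0\delta^2 .$$

As $\frac34b_0K_0\delta\le3h\le\frac12$, the claim follows.

Since $l_j(x_{k+1})=0$, the $j$-th component of $F'(x_k)\eta_k$ equals

$$f_j(x_k)-l_j(x_k)+(\nabla f_j(x_k)-a_j)^T(x_{k+1}-x_k).$$

Its modulus is at most $\frac32K_0\delta^2$. Together with $\|F'(x_k)^{-1}\|\le\frac32b_0$, this gives (3.4). Finally, both $\eta_k$ and the error after a Newton step from $x_k$ are $O(\|x_k-x^*\|^2)$.

Formula (3.4) is Huang's inexact Newton form, with a constant that involves neither $n$, $\Gamma$ nor $K_1$.

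For finite $q$ the errors of different rows add up, and we must control their sum. Let $\beta=\lceil2^r\rceil$, let $N$ be the least integer with $\beta^N\ge n$, and put

$$\Lambda=8c_q^{-1/2}\sum_{\nu=1}^N\beta^{\nu(1/q-1/r)} .$$

Then

$$\Lambda\le8\Big(1+\frac{\log_2n}q\Big)\quad(2\le q<\infty),\qquad\Lambda\le C_qn^{1/q-1/2}\quad(1<q<2). \tag{3.5}$$

**Lemma 3.2.** *Let $1<q<\infty$ and $j\le n$. Suppose that* (R1) *produces points $y_1=x,y_2,\dots,y_j$ in $\bar B(x,\delta)$. If $G=(g_1,\dots,g_n)^T$ has Lipschitz constant $L$ on this ball, then*

$$\big\|(g_i(y_i)-g_i(x))_{i\le j}\big\|\le\Lambda L\delta .$$

**Proof.** Assume $\delta>0$, and put $t_i=\|y_i-x\|^r/\delta^r\in[0,1]$. For $i<i'$ the midpoint of $y_i$ and $y_{i'}$ lies in $S_{i-1}$, so it is no nearer to $x$ than $y_i$ is. Now (2.2) yields

$$\|y_i-y_{i'}\|\le2c_q^{-1/2}\delta\,|t_i-t_{i'}|^{1/r}. \tag{3.6}$$

For $0\le\nu\le N$ take nested partitions of $[0,1]$ into $\beta^\nu$ equal intervals. Let $y_{i,\nu}$ be the first of the points $y_1,\dots,y_j$ whose parameter lies in the same interval of level $\nu$ as $t_i$. Then $y_{i,0}=x$, and

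$$g_i(y_i)-g_i(x)=\sum_{\nu=1}^N\big[g_i(y_{i,\nu})-g_i(y_{i,\nu-1})\big]+\big[g_i(y_i)-g_i(y_{i,N})\big].$$

The pair $(y_{i,\nu},y_{i,\nu-1})$ takes at most $\beta^\nu$ values. Group the components by this pair, and use (3.6) and $\beta^{1/r}\le3$. The vector formed by the $\nu$-th terms then has norm at most

$$\beta^{\nu/q}\cdot2c_q^{-1/2}L\delta\,\beta^{-(\nu-1)/r}\le6c_q^{-1/2}L\delta\,\beta^{\nu(1/q-1/r)} .$$

The vector formed by the last terms has norm at most

$$n^{1/q}\cdot2c_q^{-1/2}L\delta\,\beta^{-N/r}\le2c_q^{-1/2}L\delta\,\beta^{N(1/q-1/r)} .$$

Adding these bounds proves the lemma.

**Theorem 3.2.** *Let $1<q<\infty$, and let* (A1) *and* (A2) *hold with $h\le1/(88\Lambda)$. Then the algorithm with rule* (R1) *is well defined, and*

$$\|x_{k+1}-x^*\|\le22\Lambda b_0K_0\|x_k-x^*\|^2\le\tfrac12\|x_k-x^*\| .$$

**Proof.** Put $x=x_k$ and $e=\|x-x^*\|$. By induction on $k$ we may assume $e\le2d_0$. Then $\|x-x_0\|\le4d_0$ and $\bar B(x,2e)\subset D_0$.

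Suppose that $y_1,\dots,y_j\in\bar B(x,2e)$. Linearize $f_i$ at $\xi_i=y_i$ for $i\le j$ and at $\xi_i=x$ for $i>j$, and let $A$ be the matrix of this linear system. Apply Lemma 3.2 to $G(y)=F'(y)v$ for unit vectors $v$. It gives $\|A-F'(x)\|\le2\Lambda K_0e$. Hence $\|A-F'(x_0)\|\le8\Lambda K_0d_0$ and $\|A^{-1}\|\le2b_0$.

Let $\hat y\in S_j$ solve the linear system, and now take $G(y)=F(y)+F'(y)(x^*-y)$. Then $A(x^*-\hat y)=(g_i(\xi_i))_{i\le n}$ and $\|G(x)\|\le\frac12K_0e^2$. The identity

$$G(y)-G(y')=\big[F(y)-F(y')-F'(y')(y-y')\big]+\big[F'(y)-F'(y')\big](x^*-y)$$

shows that $G$ has Lipschitz constant $5K_0e$ on $\bar B(x,2e)$. By Lemma 3.2,

$$\|\hat y-x^*\|\le2b_0\big(\tfrac12+10\Lambda\big)K_0e^2\le22\Lambda b_0K_0e^2\le e/2 .$$

Thus $S_j$ meets $\bar B(x,2e)$, and so $y_{j+1}$ lies in this ball. This completes the induction on $j$. For $j=n$ we have $\hat y=x_{k+1}$.

## §4. Systems on Which the Algorithm Breaks Down

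In this section an arbitrary rule is fixed, $x_0=0$ and $D_0=\mathbb R^n$. The point $y_j$ is determined by $f_1,\dots,f_{j-1}$. We may therefore choose $f_j$ after $y_j$ is known.

We begin with the maximum norm. The construction forces the rule to linearize a square near $\nu$ when the linearized system will assign the value $-\nu$ to its argument. The resulting error is fed into the next group of equations.

**Theorem 4.1.** *Let $q=\infty$, let $m\ge16$ be an integer, and let $n\ge3m^2+3m+2$. Every rule breaks down on some quadratic system with $h\le\frac16+\frac2m$.*

**Proof.** Put $d=\frac16(1+\frac8m)$ and $N=3m$. The variables are $v_0,\dots,v_N,s\in\mathbb R$ and $t^1,\dots,t^N\in\mathbb R^m$. Any surplus variables are set to zero by the first equations. The next function is $v_0-d$. For $i=1,\dots,N$ there follow, in this order,

$$m^2\Big(\sum_{k=1}^mt_k^i-(m-2)v_{i-1}\Big), \tag{4.1}$$

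$$v_i-d+\tfrac12(t^i_{k_i})^2, \tag{4.2}$$

$$m^2(t_k^i-v_{i-1}),\qquad k\ne k_i. \tag{4.3}$$

We choose the indices $k_i$ inductively. Suppose that the linearized equations preceding the $i$-th group force $v_{i-1}=\nu_{i-1}>0$, where $\nu_0=d$. The point at which (4.2) will be evaluated is a zero of (4.1). So one of its coordinates $t_k^i$ has a value

$$a\ge(1-2/m)\nu_{i-1}.$$

Let $k_i$ be the index of that coordinate. The linearization of (4.2) is then $v_i-d-\frac12a^2+at^i_{k_i}$.

Equations (4.1) and (4.3) force $t_k^i=\nu_{i-1}$ for $k\ne k_i$ and $t^i_{k_i}=-\nu_{i-1}$. The linearized group therefore determines $t^i$ and $v_i$ uniquely, and $v_i$ takes the value

$$\nu_i=d+\tfrac12a^2+a\nu_{i-1}\ge d+c\,\nu_{i-1}^2,\qquad c=\tfrac32-\tfrac4m. \tag{4.4}$$

For $m\ge16$ we have $4cd\ge1+4/m$. Hence

$$\nu_i-\nu_{i-1}\ge d-\frac1{4c}\ge\frac2{3m},$$

and so $\nu_N\ge2$. Take as the last function

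$$f_n=s-d-s\,v_N/\nu_N .$$

The set $S_{n-1}$ is a line on which only $s$ varies, and $f_n=-d$ on this line. Since $y_n\in S_{n-1}$, also $l_n=-d$ on it. Thus $S_n$ is empty.

It remains to compute $h$. Each gradient $\nabla f_j$ has Lipschitz constant at most $1$ from $\ell_\infty$ to $\ell_1$, so we may take $K_0=1$. If $F'(0)x=\tau$ with $\|\tau\|\le1$, then $|v_i|\le1$, $|s|\le1$ and $|t_k^i|\le1+1/m$. So we may take $b_0=1+1/m$. The Newton step has $v_i=s=d$ and $t_k^i=\pm d$, so $d_0=d$. Therefore

$$h=\tfrac16\big(1+\tfrac8m\big)\big(1+\tfrac1m\big)\le\tfrac16+\tfrac2m .$$

In this example $\|F(0)\|=d$. Hence $1/6$ cannot be increased even if $h$ is replaced by $b_0^2K_0\|F(x_0)\|$.

**Remark 4.1.** The growth in (4.4) does not depend on an exact singularity, and random parameters do not prevent it. Fix $d>1/6$ and $R>0$. Choose a rational $\epsilon\in(0,\frac14)$ with $4d(\frac32-6\epsilon)>1$. Choose $N$ so that $N$ iterations of $\nu\mapsto d+(\frac32-6\epsilon)\nu^2$ carry $d$ beyond $R$.

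For $\epsilon m$ an integer, replace the indices $k_i$ by independent uniformly random sets $I_i$ of size $\epsilon m$. In (4.1) replace $m-2$ by $(1-2\epsilon)m$. In (4.2) use the mean of $(t_k^i)^2$ over $I_i$. Replace (4.3) by $m^2(t_k^i\pm v_{i-1})$ for $k<m$, with the plus sign exactly on $I_i$. Take $f_n=s$. As before, $h=d(1+1/m)$.

The point at which (4.2) is evaluated is independent of $I_i$. Condition on the past, and suppose that this point has norm at most $R$ and that $\nu_{i-1}\ge d$. The mean $a$ of its coordinates $t^i_k$ over $I_i$ has expectation $(1-2\epsilon)\nu_{i-1}$ and variance at most $R^2/(\epsilon m)$. By Chebyshev's inequality, $a\ge(1-3\epsilon)\nu_{i-1}$ except with probability at most $R^2/(\epsilon^3d^2m)$. In that case convexity of the square gives

$$\nu_i\ge d+\tfrac12a^2+a\nu_{i-1}\ge d+(\tfrac32-6\epsilon)\nu_{i-1}^2 .$$

Now average over the sets $I_i$. For every randomized rule there is a fixed system of this family on which the first sweep leaves $\bar B(0,R)$ with probability at least $1-NR^2/(\epsilon^3d^2m)$.

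The remaining examples come from one construction. Write

$$x=(u,v,\zeta)\in\mathbb R^M\times\mathbb R^m\times\mathbb R^{n-M-m},\qquad n\ge M+2m+1,\qquad\lambda=\sqrt n .$$

Let $T$ be an $M\times M$ matrix with $\|T^{-1}\|\le1$, and let $0\ne\sigma\in\mathbb R^M$. A *trial run* consists of the first $M+m$ steps of the rule on the affine functions

$$\lambda(Tu-\sigma)_i\quad(i\le M),\qquad\lambda v_j\quad(j\le m),$$

taken in some order. Let $(u^j,v^j,\zeta^j)$ be the point at which $\lambda v_j$ is evaluated.

**Lemma 4.1.** *Let a trial run be given. Let $\Phi=(\phi_j):\mathbb R^M\times\mathbb R\to\mathbb R^m$ be a function of $(u,s)$ such that $\Phi(u,0)=0$ for all $u$ and $\Phi'$ has Lipschitz constant $L$. Put*

$$g_j=\partial_s\phi_j(u^j,0)-\partial_s\phi_j(0,0).$$

*If $g\ne0$, the rule breaks down on a system with*

$$h\le21L\|T^{-1}\sigma\|/\|g\| . \tag{4.5}$$

*The system is quadratic if $\Phi$ is. For $q=2$ the statement also holds when $L$ and $h$ refer to the Frobenius norm.*

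**Proof.** Subtract $s\,\partial_s\Phi(0,0)$ from $\Phi$ and divide by $\|g\|$. We may thus assume $\Phi'(0)=0$ and $\|g\|=1$. Choose $c$ with $\|c\|_{q'}=c^Tg=1$.

Since $\zeta$ has more than $m$ coordinates, there is $\psi$ with $\|\psi\|_{q'}=1$ and $\psi^T\zeta^j=0$ for all $j$. Choose $\zeta_*$ with $\|\zeta_*\|=\psi^T\zeta_*=1$. Let $E$ be a matrix with $n-M-m-1$ rows and kernel $\mathbb R\zeta_*$, scaled so that $\|\zeta-(\psi^T\zeta)\zeta_*\|\le\|E\zeta\|$ for all $\zeta$. Put $s=\psi^T\zeta$ and $d=\|T^{-1}\sigma\|$.

The first components of $F$ are the functions of the trial run, in the same order, with $\lambda v_j$ replaced by

$$\lambda v_j+\phi_j(u,s)-g_js .$$

They are followed by $\lambda c^Tv-d$, and then by the components of $\lambda E\zeta$.

The term added to $\lambda v_j$ has zero value and zero gradient at $(u^j,v^j,\zeta^j)$. So the rule repeats the trial run, and $v=0$ on $S_{M+m}$. The next function equals $-d$ on this set, and the algorithm breaks down.

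The map $x\mapsto(u,s)$ has norm at most one, so we may take $K_0=L$. After regrouping its rows, the equation $F'(0)x=\tau$ reads

$$\lambda Tu=\tau_1,\qquad\lambda v-gs=\tau_2,\qquad\lambda c^Tv=\tau_3,\qquad\lambda E\zeta=\tau_4 .$$

Hence $s=\tau_3-c^T\tau_2$, and

$$|s|\le2\|\tau\|,\qquad\|u\|\le\|\tau\|/\lambda,\qquad\|v\|\le3\|\tau\|/\lambda,\qquad\|\zeta-s\zeta_*\|\le\|\tau\|/\lambda .$$

So $F'(0)$ is invertible. Its inverse is the sum of a rank-one matrix of norm at most $2$ and a matrix of norm at most $5/\sqrt n$. We may take $b_0=7$, and for $q=2$ this also bounds the Frobenius norm.

For $\tau=-F(0)=(\lambda\sigma,0,d,0)$ we find $x=(T^{-1}\sigma,\,dg/\lambda,\,d\zeta_*)$. So we may take $d_0=3d$, and (4.5) follows.

**Theorem 4.2.** *For $n$ larger than an absolute constant, every rule breaks down*

(i) *on a quadratic system with $h\le Cq/\ln n$, if $2\le q<\infty$;*

(ii) *on a system with $h\le C_qn^{1/2-1/q}$, if $1<q<2$;*

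(iii) *on a system with $h\le C/\ln n$ in the Euclidean and Frobenius norms.*

**Proof.** In (i) and (ii) we take $M=m$ and $\sigma_i=\pm1$, and place $\lambda v_j$ directly after $\lambda(Tu-\sigma)_j$. Then $u^j$ depends only on $\sigma_1,\dots,\sigma_j$, and

$$(Tu^j)_i=\sigma_i,\qquad i\le j. \tag{4.6}$$

(i) Let $m=\lfloor(n-1)/3\rfloor$ and $T=I$. Choose the signs successively so that $\sigma_i\sum_{j<i}u_i^j/(j-i)\ge0$. Put

$$\Phi(u,s)=s\,Q\operatorname{diag}(\sigma)\,u .$$

By (2.3) we may take $L=4q$. By (4.6) and the choice of signs,

$$\sum_jg_j=\sum_{i<j}\frac1{j-i}+\sum_i\sigma_i\sum_{j<i}\frac{u_i^j}{j-i}\ \ge\ \sum_{i<j}\frac1{j-i}\ \ge\ m(\ln m-1). \tag{4.7}$$

Hölder's inequality gives $\|g\|\ge m^{1/q}(\ln m-1)$. Since $\|\sigma\|=m^{1/q}$, (4.5) gives $h\le84q/(\ln m-1)$.

(ii) Let $m$ be the largest power of $2$ not exceeding $(n-1)/3$. Let $T=W$ be the symmetric Sylvester–Hadamard matrix of order $m$. Its entries are $\pm1$ and $W^2=mI$, so

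$$\|W^{-1}\|\le1,\qquad\|W^{-1}\sigma\|\le m^{1/q-1/2}\|W^{-1}\sigma\|_2=m^{1/q-1/2}.$$

Riesz–Thorin interpolation between $q=1$ and $q=2$ gives $\|Wu\|_{q'}\le m^{1/q'}\|u\|$. As $q'\ge q$, the map $(u,s)\mapsto(Wu,m^{1/q'}s)$ has norm at most $m^{1/q'}$ from $\ell_q$ to $\ell_{q'}$.

Put $u^0=0$, and choose $\sigma_{j+1}$ so that $|\sigma_{j+1}-(Wu^j)_{j+1}|\ge1$. By (4.6), the points $Wu^0,\dots,Wu^m$ have mutual distances at least $1$ in $\ell_{q'}$.

Fix a smooth function $\chi$ with $\chi(0)=1$ which vanishes on $[3^{-q'},\infty)$, and put

$$\theta(y,t)=t\,\chi\big(\|(y,t)\|_{q'}^{q'}\big),\qquad\phi_j(u,s)=\theta\big(W(u-u^j),\,m^{1/q'}s\big).$$

Since $q'>2$, the function $\|\cdot\|_{q'}^{q'}$ is of class $C^2$. By Hölder's inequality, its first two derivatives have norms at most $q'$ and $q'(q'-1)$ on the unit ball of $\ell_{q'}$. Hence $\theta''$ is bounded by $C_q$ as a bilinear form on $\ell_{q'}$.

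The supports of the $\phi_j$ are disjoint and avoid the origin. So we may take $L=C_qm^{2/q'}$. Also $g_j=m^{1/q'}$ for every $j$, so $\|g\|=m$. Now (4.5) gives

$$h\le C_q\,m^{2/q'}\,m^{1/q-1/2}\,m^{-1}=C_q\,m^{1/2-1/q}.$$

(iii) The derivative of the function in (i) has a large Lipschitz constant in the Frobenius norm. We replace its linear factor by a Shepard type weighted mean [16].

Let $m=\lfloor\sqrt n\rfloor-1$, $M=m^2$ and $T=I$. Split $u$ into blocks $u_{[1]},\dots,u_{[m]}$ of length $m$, and place $\lambda v_j$ directly after the equations of the $j$-th block. Choose $\sigma_{[i]}$ as a unit vector orthogonal to $u^1_{[i]},\dots,u^{i-1}_{[i]}$. Then $\|\sigma\|=\sqrt m$. The map

$$P(u,s)=(\sigma_{[1]}^Tu_{[1]},\dots,\sigma_{[m]}^Tu_{[m]},s)\in\mathbb R^{m+1}$$

has norm one. It sends $(u^j,0)$ to $\xi_j=(\mathbf 1_j,0)$, where $\mathbf 1_j\in\mathbb R^m$ consists of $j$ ones followed by zeros. Include $\xi_0=0$, and put $G_j=Q\mathbf 1_j$. By (2.3),

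$$\|\xi_i-\xi_j\|=|i-j|^{1/2},\qquad\|G_i-G_j\|\le\pi|i-j|^{1/2}.$$

For $y\in\mathbb R^{m+1}$ and $0\le j\le m$ define

$$\rho_j=(1+\|y-\xi_j\|^2)^{1/2},\qquad\omega_j=\frac{\rho_j^{-4}}{\sum_i\rho_i^{-4}},\qquad G(y)=\sum_j\omega_jG_j .$$

Put $\Psi(y)=y_{m+1}G(y)$ and $\Phi=\Psi\circ P$.

Fix $y$, and let $\rho=\rho_k\ge1$ be the least of the $\rho_j$. The triangle inequality gives

$$\tfrac12|j-k|^{1/2}\le\rho_j\le\rho+|j-k|^{1/2}.$$

We claim that

$$\sum_j\omega_j\|G_j-G_k\|\le C\rho. \tag{4.8}$$

The indices with $|j-k|\le\rho^2$ contribute at most $\pi\rho$. If other indices exist, then at least $\rho^2$ indices satisfy $|j-k|\le\rho^2$. Each of these has $\rho_j\le2\rho$, so $\sum_i\rho_i^{-4}\ge\rho^{-2}/16$. The other indices therefore contribute at most $C\rho^2\sum_{\nu>\rho^2}\nu^{-3/2}\le C\rho$. This proves (4.8).

The gradient of $\rho_j^{-4}$ has norm at most $C\rho_j^{-4}/\rho$, and its Hessian has spectral norm at most $C\rho_j^{-4}/\rho^2$. By the quotient rule, $\|\nabla\omega_j\|\le C\omega_j/\rho$ and $\|\nabla^2\omega_j\|\le C\omega_j/\rho^2$. Since $|y_{m+1}|\le\rho$, it follows that

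$$\|\nabla^2(y_{m+1}\omega_j)\|\le C\omega_j/\rho .$$

As $\sum_j\omega_j=1$, the derivative of $\Psi'$ at $y$ in a unit direction $\tau$ is

$$\sum_j(G_j-G_k)\big(\nabla^2(y_{m+1}\omega_j)\,\tau\big)^T .$$

Each term has rank at most one, so (4.8) bounds the Frobenius norm of the sum by $C$. Thus $L\le C$ in the Frobenius norm.

At $y=\xi_j$ we have $k=j$ and $\rho=1$, so $\|G(\xi_j)-G_j\|\le C$ by (4.8). Since $G_0=0$, we obtain $g_j\ge\sum_{1\le i<j}(j-i)^{-1}-C$. Summing as in (4.7) gives $\|g\|\ge\sqrt m\,(\ln m-C)$, and (4.5) completes the proof.

Rule (R2) uses the function values to select its directions, which the methods of Brown and Brent do not. The next theorem shows that this is necessary.

**Theorem 4.3.** *Let $q=\infty$ and $n\ge11$. Suppose that in the first sweep $z_j$ and $w_j$ depend only on $a_1,\dots,a_j$. Then the rule breaks down on a quadratic system with $h\le Cn^{-1/2}$.*

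**Proof.** We use Sobczyk's badly complemented subspace [17]. Let $m=1$, and let $M$ be the largest power of $2$ not exceeding $n-3$. Put $U=W/\sqrt M$, where $W$ is the Sylvester–Hadamard matrix of order $M$. Then $U$ is a symmetric involution of trace zero, so $V=\ker(U-I)$ has dimension $M/2$.

Choose $T$ with $\|T^{-1}\|\le1$ whose first $M/2$ rows have common kernel $V$. Place $\lambda v_1$ directly after these rows, and write $\sigma=T\bar u$.

The search vectors of the trial run do not depend on $\bar u$. By (1.2), $u^1$ is therefore a linear function of $\bar u$. Moreover $\bar u-u^1\in V$, and $u^1=0$ when $\bar u\in V$. So $\Pi\bar u=\bar u-u^1$ defines a projection onto $V$, and

$$M/2=\operatorname{tr}\Pi=\operatorname{tr}(U\Pi)\le M^{-1/2}\sum_{i,j}|\Pi_{ij}|\le\sqrt M\,\|\Pi\| .$$

Hence there are $\bar u$ with $\|\bar u\|=1$ and an index $i$ such that $|u_i^1|\ge\sqrt M/2-1$. Lemma 4.1, with $\Phi=su_i$ and $L=2$, gives $h\le42/(\sqrt M/2-1)$.

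## §5. The Best Kantorovich Constant

We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Theorem 5.1.** *For Algorithm* (NABS), *with the rules defined in* §2 *and $n\ge2$, the following hold.*

(i) $\frac16\le h_n(\infty)\le\frac16+Cn^{-1/2}$. *In particular $\inf_nh_n(\infty)=1/6$, and rule* (R2) *attains this value in every dimension.*

(ii) $h_n(q)\asymp\min\{1,q/\ln n\}$ *for $2\le q<\infty$, with absolute constants.*

(iii) $h_n(q)\asymp n^{1/2-1/q}$ *for $1<q<2$, with constants depending only on $q$.*

(iv) $h_n(1)=n^{-1/2+o(1)}$ *as $n\to\infty$.*

(v) $h_n^F\asymp1/\ln n$, *with absolute constants.*

**Proof.** All these quantities are at most $1/2$, so the upper bounds need only be checked for large $n$.

Part (i) follows from Theorems 3.1 and 4.1. Parts (ii) and (iii) follow from Theorem 3.2, (3.5) and Theorem 4.2. The Frobenius norm dominates the spectral norm, so $h_n^F\ge h_n(2)$. Together with Theorem 4.2(iii), this gives (v).

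For (iv), fix $1<q<2$ and put $\kappa=n^{1-1/q}$, so that $\|x\|_q\le\|x\|_1\le\kappa\|x\|_q$. A problem with Kantorovich number $h$ in one of these norms satisfies (A1) and (A2) in the other with number at most $\kappa^3h$. The limit $x^*$ of the Newton iterates does not depend on the norm. Theorems 3.2 and 4.2(ii) therefore give

$$C_q^{-1}\kappa^{-3}n^{1/2-1/q}\le h_n(1)\le C_q\kappa^3n^{1/2-1/q}.$$

Since $q$ may be taken arbitrarily close to $1$, (iv) follows.

Thus, in the norms of [11], no rule allows the hypotheses of Huang's theorem to be reduced to $h\le\text{const}$ with a positive constant independent of $n$. In the maximum norm such a reduction is possible, and the best constant is exactly one third of Newton's.
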